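# The sample complexity alternative for learning under a family of input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that under any family of input distributions, either a single rate bounds the learning curves of all PAC learnable concept classes, or learnable classes exist whose sample complexity grows arbitrarily fast. This is the corrected form of a conjecture of Pestov, which fails as originally stated. For convex families, the sets that are small under every member of the family decide which case occurs. In the first case the fundamental theorem of statistical learning holds for a VC dimension taken modulo small sets, with a sharp common rate. In the second, no dimension of finite character describes learnability. We obtain an explicit criterion for a convex family to force polynomial sample complexity, answering a problem of Vidyasagar for such families. For arbitrary families we give a criterion of boosting type and show that no Borel criterion exists.

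## I. Introduction

Our subject is the second half of Problem 12.6 in Vidyasagar's book [17], which dates from 1997. It may be restated as follows.

> *A concept class that can be learned distribution-free can automatically be learned from polynomially many examples. The same is true under any family of distributions containing a total variation ball. What is the intrinsic reason, and which other families behave in this way?*

The result on balls is due to Kulkarni and Vidyasagar [10]. Pestov [13] treated the family of all non-atomic measures, where the VC dimension modulo countable sets takes over. Under a single distribution, by contrast, the sample complexity can be exponential (Benedek and Itai [1]) and can indeed grow arbitrarily fast (Pestov [12]). In [12] Pestov conjectured a *sample complexity alternative*: under any family $\mathcal P$, either all learnable classes have sample complexity $O(1/\varepsilon)$, or arbitrarily fast growth occurs.

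Most of what is known about general families is negative. Bounded metric entropy does not imply learnability [4], and learning is not equivalent to density estimation [8]. Lechner and Ben-David [11] used arbitrarily fast growth to show that no scale-insensitive dimension characterizes learnability under restricted families in general. These results do not tell us for which families the classical theory survives.

Here we show that the conjecture becomes true, for every $\mathcal P$, once $1/\varepsilon$ is replaced by a function depending only on $\mathcal P$ (Theorem 3.1). The replacement is necessary (Example 3.3).

For convex $\mathcal P$ the answer is explicit. Call a set $A$ *$\alpha$-small* if $\mu(A)\le\alpha$ for all $\mu\in\mathcal P$. If for some $\alpha$ the $\alpha$-small sets can be learned by memorizing the sample, then no learnable class is harder than they are, up to an additive error $O(1/n)$. Learnability, bounded entropy, uniform convergence and finite VC dimension modulo small sets then coincide. Otherwise learning can be arbitrarily slow, and no combinatorial dimension describes it (Theorem 4.1). In particular, every learnable class is polynomially learnable exactly when, for some $\alpha,\gamma,K>0$,
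$$\mu(A)\le K\Big(\sup_{x\in A}\mu\{x\}\Big)^{\gamma}\qquad\text{for all }\mu\in\mathcal P\text{ and all }\alpha\text{-small }A. \tag{1}$$
This is the explanation we offer for Vidyasagar's phenomenon: in distribution-free learning, the only small set is the empty one.

Section V deals with non-convex families. Along the way we also settle Problem 2 of [12], on Sontag's neural network.

## II. Learning curves and missing mass

### A. The setting

The domain $\Omega$ is a standard Borel space, identified with a Borel subset of $[0,1)$. We fix a non-empty family $\mathcal P$ of probability measures on it. All subsets of $\Omega$ considered are Borel.

A *class* is a non-empty *universally separable* family $\mathscr C$ of sets. This means that every member is the pointwise limit of a sequence from a fixed countable subclass $\mathscr C_0$. This usual measurability assumption is automatic if $\mathscr C$ or $\Omega$ is countable. It is preserved by countable unions and by passing to $\mathscr C\cap B=\{C\cap B:C\in\mathscr C\}$.

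A *rule* with $n$ examples is a Borel map $L\colon(\Omega\times\{0,1\})^n\times\Omega\to\{0,1\}$. Its hypotheses need not belong to $\mathscr C$. The *learning curve* of $\mathscr C$ is
$$R(\mathscr C,n)=\inf_L\ \sup_{\mu\in\mathcal P,\ C\in\mathscr C}\ \Pr\big[L\big((X_i,1_C(X_i))_{i=1}^n,X_0\big)\ne 1_C(X_0)\big],$$
where $X_0,\dots,X_n$ are independent with law $\mu$. It is non-increasing in $n$, and $R(\mathscr C,n)=R(\mathscr C_0,n)$ by dominated convergence. The class is *learnable* if $R(\mathscr C,n)\to0$, and *polynomially learnable* if $R(\mathscr C,n)=O(n^{-\gamma})$ for some $\gamma>0$.

Suppose that among $N$ hypotheses we select one making the fewest mistakes on $t$ fresh examples. By Hoeffding's maximal inequality, its expected error exceeds the smallest error in the list by at most
$$\sqrt{2\ln(2N)/t}. \tag{2}$$

Our definitions agree with the PAC ones. Expected error $\varepsilon\delta$ gives accuracy $\varepsilon$ with confidence $1-\delta$. Conversely, given a rule of accuracy $\varepsilon$ and confidence $1/2$, running it $\lceil\log_2(1/\varepsilon)\rceil$ times and selecting by (2) gives expected error $3\varepsilon$ at polynomial cost.

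A *rate* is a positive sequence tending to zero. We call $\mathcal P$

- *tame* if there is a rate $(r_n)$ such that $R(\mathscr C,n)=O(r_n)$ for every learnable $\mathscr C$;
- *wild* if for every rate $(r_n)$ there is a learnable $\mathscr C$ with $R(\mathscr C,n)\ge r_n$ for all sufficiently large $n$.

No family is both, as one sees by considering $\sqrt{r_n}$.

**Observation 2.1.** *Suppose there are $a_k>0$ such that, for every sequence of positive integers $(n_k)$, some learnable class satisfies $R(\mathscr C,n_k)\ge a_k$ for all $k$. Then $\mathcal P$ is wild.*

*Proof.* Given a rate, choose $n_1<n_2<\dots$ with $r_n\le a_{k+1}$ for $n\ge n_k$. For $n_k\le n\le n_{k+1}$ we get $R(\mathscr C,n)\ge R(\mathscr C,n_{k+1})\ge a_{k+1}\ge r_n$. ∎

### B. Entropy, dimension and uniform convergence

A class has *bounded entropy* if for each $\varepsilon>0$ its $\varepsilon$-packing numbers in $L^1(\mu)$ are bounded uniformly over $\mu\in\mathcal P$. It is *uniformly Glivenko–Cantelli* if
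$$\sup_{\mu\in\mathcal P}\mathbb E\sup_{C\in\mathscr C}|\mu_n(C)-\mu(C)|\to0,$$
where $\mu_n$ is the empirical measure. We need three known results.

**Lemma 2.2** (Benedek and Itai [1]). *If $\mathscr C$ contains $N$ concepts at pairwise $L^1(\mu)$-distance at least $\varepsilon$ for some $\mu\in\mathcal P$, then $R(\mathscr C,n)\ge\frac\varepsilon2(1-2^n/N)$. Hence learnable classes have bounded entropy.*

Indeed, once the sample points are fixed a rule has at most $2^n$ outputs, and each is at distance less than $\varepsilon/2$ from at most one of the $N$ concepts.

**Theorem 2.3** ([6], [5]). *If $\mathscr C$ has VC dimension $d$, the one-inclusion rule has expected error at most $d/(n+1)$ under every distribution.*

That rule depends only on the labels and on the set of traces of $\mathscr C_0$ on the $n+1$ points, listed in increasing order. It is therefore Borel.

**Theorem 2.4** ([16], [17]). *A class of finite VC dimension is uniformly Glivenko–Cantelli under every $\mathcal P$. A class that is uniformly Glivenko–Cantelli under $\mathcal P$ is learnable under $\mathcal P$.*

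### C. Missing mass

The expected mass of a set $A$ not covered by $n$ sample points is
$$M_\mu(A,n)=\int_A(1-\mu\{x\})^n\,d\mu(x).$$
The *memorizing rule* outputs the set of positive examples. Its expected error on the target $C$ is exactly $M_\mu(C,n)$. Since $p(1-p)^n\le1/n$ on $[0,1]$, we have $M_\mu(A,n)\le|A|/n$ for finite $A$.

**Lemma 2.5.** *Let $\mu\in\mathcal P$ and let $A_1,\dots,A_r$ be disjoint. If every union of some of the $A_i$ agrees $\mu$-a.e. with a member of $\mathscr C$, then*
$$R(\mathscr C,n)\ge\frac12\sum_i\mu(A_i)\big(1-\mu(A_i)\big)^n.$$
*For every set $A$, the sum can be made arbitrarily close to $M_\mu(A,n)$ by a finite partition of $A$.*

*Proof.* Take the target to be a uniformly random union. If $X_0$ falls in a cell containing no sample point, its label is a fair coin independent of the data. This gives the inequality.

Now partition $A$ by the dyadic intervals of length $2^{-l}$, and let $A_l(x)$ be the cell of $x$. The sum equals $\int_A(1-\mu(A_l(x)))^n\,d\mu$, which increases to $M_\mu(A,n)$ as $l\to\infty$. ∎

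### D. Cutting and gluing concept classes

Put $R^*(\mathscr C,n)=\sup_BR(\mathscr C\cap B,n)$. The first part of the next lemma uses an idea of Hopkins, Kane, Lovett and Mahajan [7].

**Lemma 2.6.**

1. $R^*(\mathscr C,n+t)\le R(\mathscr C,n)+\sqrt{2(n+1)/t}$. *In particular, $R^*(\mathscr C,n)\to0$ for every learnable class.*
2. $R(\mathscr C\cap(B\cup B'),n)\le R(\mathscr C\cap B,n)+R(\mathscr C\cap B',n)$.
3. *If $B_j\uparrow B$, then* $R(\mathscr C\cap B,2n)\le\sup_jR(\mathscr C\cap B_j,n)+1/n$.
4. *If $B_1,B_2,\dots$ are disjoint and $\mathscr C_k$ consists of subsets of $B_k$, then* $R(\bigcup_k\mathscr C_k,n)\le\sup_kR(\mathscr C_k,n)+1/n$.

*Proof.* 1) Run a rule for $\mathscr C$ on all $2^n$ labellings of the first $n$ points, and intersect the outputs with $B$. If the target is $C\cap B$, one of these labellings is that of $C$. Select from the list with $t$ further examples and apply (2).

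2) The labels of $C\cap B$ and of $C\cap B'$ can be read off those of $C\cap(B\cup B')$. Learn both sets and take the union.

3) Let $j(x)$ be the least $j$ with $x\in B_j$, and put $j(x)=1$ outside $B$. Let $J=\max_{1\le i\le n}j(X_i)$, and learn $C\cap B_J$ from the other $n$ examples. The additional error is at most $\Pr[j(X_0)>J]$, which by symmetry is at most $1/(n+1)$.

4) A positive example identifies $k$, and we then apply the rule for $\mathscr C_k$ to the whole sample. If there is no positive example, output $\emptyset$. This adds at most $\mu(C)(1-\mu(C))^n\le1/n$ to the expected error. ∎

### E. An application to Sontag's network

The network of Sontag [15] computes the sets $C_w=\{x\in\mathbb R:\cos wx>0\}$, $w\in\mathbb R$. The convention at the zeros of the cosine is immaterial below. Problem 2 of [12] asks whether this network is learnable under some non-atomic measure. The tools above already give the answer, with no need for separability.

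**Theorem 2.7.** *Sontag's network is learnable under a distribution $\mu$ if and only if $\mu$ is purely atomic.*

*Proof.* If $\mu$ is purely atomic, then $M_\mu(\mathbb R,n)\to0$, so memorizing succeeds, as was known [1].

Otherwise let $\nu$ be the non-atomic part of $\mu$, of mass $a>0$, and put $s_w=2\cdot1_{C_w}-1$. For $\nu\otimes\nu$-almost every $(x,y)$ the ratio $x/y$ is irrational. For such pairs, equidistribution of the linear flow on the torus gives $\frac1T\int_0^Ts_w(x)s_w(y)\,dw\to0$. By Fubini and dominated convergence, for every bounded $f$,
$$\frac1T\int_0^T\Big(\int fs_w\,d\nu\Big)^2dw\to0.$$
Summing this over $f=s_{w_1},\dots,s_{w_k}$, we can choose $w_{k+1}$ with $|\int s_{w_i}s_{w_{k+1}}d\nu|\le a/2$ for all $i\le k$. The resulting infinite sequence of concepts is $a/4$-separated in $L^1(\mu)$, and Lemma 2.2 applies. ∎

## III. The alternative holds for every family

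**Theorem 3.1.** *Every family of input distributions is either tame or wild.*

The mere failure of tameness only provides curves exceeding a given rate along a subsequence, which may be very sparse. Nor can one simply unite slowly learnable classes, since an infinite union is usually not learnable. We use a gliding hump argument that places such classes on disjoint parts of the domain.

For a sequence $g=(g_j)$ of positive integers, let $\mathfrak L_k(g)$ be the collection of learnable classes satisfying $R^*(\mathscr C,g_j)\le1/j$ for $j=1,\dots,k$. These collections decrease with $k$, and each is closed under $\mathscr C\mapsto\mathscr C\cap B$. Put
$$\rho_k(B,n)=\sup\{R(\mathscr C\cap B,n):\mathscr C\in\mathfrak L_k(g)\}.$$
This quantity is non-increasing in $k$ and in $n$. It is monotone in $B$ by the closure property, and subadditive in $B$ by Lemma 2.6(2). It is at most $1/n$ when $B$ is a singleton.

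**Lemma 3.2.**

1. *If $\mathscr C_k\in\mathfrak L_k(g)$ and the sets $B_k$ are disjoint, then $\bigcup_k(\mathscr C_k\cap B_k)$ is learnable.*
2. *Let $\mathcal I$ be an ideal of Borel sets containing the singletons but not $\Omega$. Then there is $q\in[0,1]$ such that none of the sets $U_t=\{x\in\Omega:0<|x-q|<t\}$, $t>0$, belongs to $\mathcal I$.*

*Proof.* 1) Fix $j$. For $k\ge j$ and $n\ge g_j$ we have $R(\mathscr C_k\cap B_k,n)\le1/j$. The finitely many classes with $k<j$ are learnable. Hence $\sup_kR(\mathscr C_k\cap B_k,n)\to0$, and Lemma 2.6(4) applies.

2) Otherwise every point of $[0,1]$ has a neighbourhood whose trace on $\Omega$ is in $\mathcal I$. By compactness, $\Omega\in\mathcal I$. ∎

*Proof of Theorem 3.1.* Assume that $\mathcal P$ is not tame. Call a collection of classes *bounded* if all their curves are $O(r_n)$ for one rate $(r_n)$. A countable union of bounded collections is bounded: given rates $r^{(i)}\le1$, use $\sum_i2^{-i}r^{(i)}$.

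The collection $\mathfrak L_0$ of all learnable classes is unbounded. By Lemma 2.6(1), $\mathfrak L_k$ is the union of the collections $\mathfrak L_{k+1}$ obtained from the possible values of $g_{k+1}$. So we can choose $g_1,g_2,\dots$ successively in such a way that every $\mathfrak L_k=\mathfrak L_k(g)$ is unbounded.

Put $\Psi_k(B)=\lim_n\rho_k(B,n)$. Unboundedness gives $\Psi_k(\Omega)>0$ for all $k$. The sets $B$ such that $\Psi_k(B)=0$ for some $k$ form an ideal as in Lemma 3.2(2). We obtain sets $U_t$ with $\Psi_k(U_t)>0$ for all $k$ and $t$.

We shall find numbers $a_k>0$ with the following property. For every sequence $(n_k)$ there are radii $t_1>t_2>\dots>0$ and classes $\mathscr C_k\in\mathfrak L_k$ such that
$$R\big(\mathscr C_k\cap(U_{t_k}\setminus U_{t_{k+1}}),\,n_k\big)\ge a_k. \tag{3}$$
The theorem then follows from Lemma 3.2(1) and Observation 2.1. It is essential that the $a_k$ do not depend on $(n_k)$.

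*Case 1: for all $k$ and $t$ there is $s\in(0,t)$ with $\Psi_k(U_t\setminus U_s)>0$.* Choose the radii once and for all so that $a_k:=\frac12\Psi_k(U_{t_k}\setminus U_{t_{k+1}})$ is positive. Since $\rho_k(B,n_k)\ge\Psi_k(B)$, classes satisfying (3) exist for any $(n_k)$.

*Case 2: there are $k_0$ and $t_1$ with $\Psi_{k_0}(U_{t_1}\setminus U_s)=0$ for all $s\in(0,t_1)$.* For $k\ge k_0$, subadditivity gives $\Psi_k(U_s)\ge\Psi_k(U_{t_1})>0$. As $\Psi_k$ is non-increasing in $k$, the number $b_k=\inf_{0<s\le t_1}\Psi_k(U_s)$ is positive for every $k$. Put $a_k=b_k/4$.

This time the radii depend on $(n_k)$. Increasing $n_k$ if necessary, assume $1/n_k\le b_k/4$. Given $t_k$, choose $\mathscr C_k\in\mathfrak L_k$ with $R(\mathscr C_k\cap U_{t_k},2n_k)>b_k/2$. The sets $U_{t_k}\setminus U_s$ increase to $U_{t_k}$ as $s\downarrow0$. Lemma 2.6(3) therefore yields $t_{k+1}\in(0,t_k)$ for which the left side of (3) exceeds $b_k/2-1/n_k\ge a_k$. ∎

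**Example 3.3.** The common rate need not be $1/n$. Fix $0<\gamma<1$, and let $\mathcal P=\{\mu\}$, where $\mu\{i\}$ is proportional to $i^{-1/(1-\gamma)}$ on the positive integers. Splitting the sum at $i=n^{1-\gamma}$ shows that $M_\mu(\Omega,n)=\Theta(n^{-\gamma})$. Memorizing learns every class at this rate. By Lemma 2.5, the class of all sets is learned no faster.

So neither branch of the original conjecture holds here. The example also contradicts the corollary in Section III of [12] asserting arbitrarily high complexity under every measure of infinite support. The measure-preserving map used in its proof need not exist when the measure has atoms.

**Remark 3.4.** Lechner and Ben-David [11] call an integer parameter $d(\mathscr C)$ a *weak sample complexity dimension* if it is finite exactly on learnable classes and the sample complexity is bounded by a function of $d,\varepsilon,\delta$. They show that arbitrarily fast growth excludes such a parameter. By Theorem 3.1, this is the only obstruction under any family $\mathcal P$: in the tame case one can take $d(\mathscr C)=\lceil\sup_nR(\mathscr C,n)/r_n\rceil$.

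## IV. For convex families, the small sets decide

Write $\kappa(A)=\sup_{\mu\in\mathcal P}\mu(A)$, so that $A$ is $\alpha$-small when $\kappa(A)\le\alpha$. Blanchard, Shetty and Rakhlin [2] use a different property of the same envelope to describe the families under which all VC classes are online learnable. The worst error of memorizing on $\alpha$-small targets is
$$M_\alpha(n)=\sup\{M_\mu(A,n):\mu\in\mathcal P,\ \kappa(A)\le\alpha\}.$$

We replace points by clusters, as in [13]. Say that $\mathscr C$ *shatters* the sets $A_1,\dots,A_d$ if for every $J\subseteq\{1,\dots,d\}$ some $C_J\in\mathscr C$ contains the $A_i$ with $i\in J$ and misses the others. Let $\mathrm{VC}_\eta(\mathscr C)$ be the supremum of those $d$ for which $\mathscr C$ shatters $d$ sets with $\kappa(A_i)\ge\eta$.

A *dimension of finite character* is a function from classes to $\{0,1,\dots,\infty\}$ whose value on a class is the supremum of its values on finite subclasses (cf. [11]). Both the VC dimension and $\mathrm{VC}_\eta$ are examples.

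**Theorem 4.1.** *Let $\mathcal P$ be convex.*

*1) Suppose that $M_\alpha(n)\to0$ for some $\alpha>0$. Then there is $\eta>0$ such that the following are equivalent for every class $\mathscr C$:*

- *(a) $\mathscr C$ is learnable;*
- *(b) $\mathscr C$ has bounded entropy;*
- *(c) $\mathrm{VC}_\eta(\mathscr C)<\infty$;*
- *(d) $\mathscr C$ is uniformly Glivenko–Cantelli.*

*Moreover,*
$$R(\mathscr C,n)\le\frac{\mathrm{VC}_\eta(\mathscr C)}{n+1}+M_\alpha(n), \tag{4}$$
*and some learnable class has $R(\mathscr C,n)\ge M_\alpha(n)/4$ for all $n$.*

*2) If there is no such $\alpha$, then $\mathcal P$ is wild, and no dimension of finite character is finite exactly on the learnable classes.*

The key to part 1 is that very small sets cannot accumulate into a large one, however many of them are taken.

**Lemma 4.2.** *Suppose $M_\alpha(m)<\alpha/4$, and put $\eta=\min\{\alpha/2,1/(2m)\}$. Then every countable union of sets with $\kappa<\eta$ is $\alpha$-small.*

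*Proof.* Suppose $\kappa(A_i)<\eta$ for all $i$, while $\kappa(\bigcup_iA_i)>\alpha$. By continuity of measures from below, there is a least $j$ with $\kappa(A_1\cup\dots\cup A_j)>\alpha$. Choose $\mu\in\mathcal P$ giving this union mass greater than $\alpha$.

The set $A=A_1\cup\dots\cup A_{j-1}$ is $\alpha$-small, and $\mu(A)>\alpha-\eta\ge\alpha/2$. Every point of $A$ has $\mu$-mass less than $\eta$. Hence
$$M_\alpha(m)\ge M_\mu(A,m)\ge\frac\alpha2(1-\eta)^m\ge\frac\alpha4,$$
a contradiction. ∎

**Lemma 4.3.**

1. *For all $\alpha$ and $n$ there is a finite class $\mathscr D_{\alpha,n}$ of $\alpha$-small sets with $R(\mathscr D_{\alpha,n},n)\ge M_\alpha(n)/4$. The class $\mathscr D_\alpha=\bigcup_n\mathscr D_{\alpha,n}$ satisfies $M_\alpha(n)/4\le R(\mathscr D_\alpha,n)\le M_\alpha(n)$ for all $n$.*
2. *If $\mathscr F_k$ is a finite class of $(1/k)$-small sets for each $k$, then $\bigcup_k\mathscr F_k$ is learnable.*

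*Proof.* 1) If $M_\alpha(n)=0$, take $\{\emptyset\}$. Otherwise choose $\mu\in\mathcal P$ and an $\alpha$-small $A$ with $M_\mu(A,n)>M_\alpha(n)/2$. Take all unions of cells of a sufficiently fine partition of $A$, and apply Lemma 2.5. The upper bound comes from memorizing.

2) Under every $\mu\in\mathcal P$, every target is within $1/k$ of a member of the finite list $\mathscr F_1\cup\dots\cup\mathscr F_k\cup\{\emptyset\}$. By (2), the limit of the learning curve is at most $1/k$, for every $k$. ∎

*Proof of Theorem 4.1.* 1) Take $\eta$ from Lemma 4.2. The implications (d)⇒(a)⇒(b) are Theorem 2.4 and Lemma 2.2.

(b)⇒(c). Let $A_1,\dots,A_d$ be shattered sets with $\kappa(A_i)\ge\eta$. They are necessarily disjoint. Choose $\mu^{(i)}\in\mathcal P$ with $\mu^{(i)}(A_i)\ge\eta/2$. By convexity their average $\mu$ belongs to $\mathcal P$, and $\mu(A_i)\ge\eta/(2d)$ for every $i$.

By Hoeffding's inequality and a greedy choice, there are at least $e^{d/8}$ sets $J$ whose pairwise symmetric differences have size at least $d/4$. The corresponding concepts $C_J$ are $\eta/8$-separated in $L^1(\mu)$. So (b) bounds $d$.

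(c)⇒(4). We may replace $\mathscr C$ by $\mathscr C_0$. Let $\mathcal A$ be the countable algebra of sets it generates, and put
$$Z=\bigcup\{A\in\mathcal A:\kappa(A)<\eta\}.$$
By Lemma 4.2, $Z$ is $\alpha$-small. Suppose that points $x_1,\dots,x_d\notin Z$ are shattered by concepts $C_J\in\mathscr C_0$. The set
$$A_i=\bigcap_{J\ni i}C_J\ \setminus\ \bigcup_{J\not\ni i}C_J$$
belongs to $\mathcal A$ and contains $x_i$, so $\kappa(A_i)\ge\eta$. These sets are shattered by the same concepts. Thus $\mathscr C_0\cap(\Omega\setminus Z)$ has VC dimension at most $\mathrm{VC}_\eta(\mathscr C)$. Use Theorem 2.3 outside $Z$ and memorize on $Z$. Lemma 2.6(2) gives (4).

(c)⇒(d). The supremum in (d) is the same over $\mathscr C$ and over $\mathscr C_0$. Outside $Z$, apply Theorem 2.4. On $Z$, fix $\mu\in\mathcal P$ and an integer $l$, and let $H$ be the set of points of $Z$ of mass at least $1/(2l)$. Then $|H|\le2l$ and $\mu(Z\setminus H)\le2M_\alpha(l)$. Consequently
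$$\mathbb E\sup_{C\in\mathscr C_0}|(\mu_n-\mu)(C\cap Z)|\le\sum_{x\in H}\sqrt{\mu\{x\}/n}+2\mu(Z\setminus H)\le\sqrt{2l/n}+4M_\alpha(l).$$
This bound does not depend on $\mu$. Let $n\to\infty$ and then $l\to\infty$.

Finally, the class $\mathscr D_\alpha$ is learnable and gives the asserted lower bound.

2) The numbers $a_k=\frac14\lim_nM_{1/k}(n)$ are positive. For any $(n_k)$, the class $\bigcup_k\mathscr D_{1/k,\,n_k}$ is learnable by Lemma 4.3(2), and its curve is at least $a_k$ at $n_k$. By Observation 2.1, $\mathcal P$ is wild.

For the last assertion we use the diagonal argument of [11]. Suppose a dimension of finite character is finite exactly on the learnable classes. No $\mathscr D_{1/k}$ is learnable, so each contains a finite subclass $\mathscr F_k$ of dimension at least $k$. Their union has infinite dimension, yet it is learnable by Lemma 4.3(2). ∎

We can now answer Vidyasagar's question for convex families. The exponent $\gamma=1$ corresponds to sample complexity $O(1/\varepsilon)$.

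**Corollary 4.4.** *Let $\mathcal P$ be convex and $0<\gamma\le1$. Every learnable class satisfies $R(\mathscr C,n)=O(n^{-\gamma})$ if and only if (1) holds with exponent $\gamma$ for some $\alpha,K>0$. If every learnable class is polynomially learnable, then one exponent $\gamma$ serves for all of them.*

*Proof.* Suppose every learnable class is polynomially learnable. Then $\mathcal P$ is not wild, so $M_\alpha(n)\to0$ for some $\alpha$, and $\mathscr D_\alpha$ is learnable. Let $\gamma\le1$ be any exponent valid for $\mathscr D_\alpha$. Then $M_\alpha(n)\le K'n^{-\gamma}$, and by (4) the same exponent is valid for all learnable classes.

To deduce (1), let $A$ be $\alpha$-small, let $\mu\in\mathcal P$, and put $p=\sup_{x\in A}\mu\{x\}$. If $p=0$, then $\mu(A)\le M_\alpha(n)$ for all $n$, so $\mu(A)=0$. If $0<p\le1/2$, take $n=\lfloor1/(2p)\rfloor\ge1/(4p)$ to get $\mu(A)\le2M_\alpha(n)\le2K'(4p)^\gamma$. If $p>1/2$, then $\mu(A)\le2p^\gamma$.

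Conversely, assume (1). Subsets of an $\alpha$-small set $A$ are $\alpha$-small, so
$$M_\mu(A,n)\le\int_Ae^{-n\mu\{x\}}d\mu=\int_0^\infty ne^{-nt}\,\mu\big\{x\in A:\mu\{x\}\le t\big\}\,dt\le K\,\Gamma(1+\gamma)\,n^{-\gamma}.$$
Now apply Theorem 4.1. ∎

**Corollary 4.5.** *The original conjecture of [12] holds for convex families of non-atomic measures. If the positive values of $\kappa$ are bounded away from zero, then every learnable class has $R(\mathscr C,n)=O(1/n)$. Otherwise the family is wild.*

*Proof.* Here $M_\alpha(n)=\sup\{\kappa(A):\kappa(A)\le\alpha\}$, which does not depend on $n$. ∎

For the family of all non-atomic measures, $\kappa$ takes only the values $0$ and $1$, and we recover the criterion of [13] for universally separable classes. The family of all measures on $\mathbb R^d$ having a density also forces the rate $1/n$. Imposing a common bound on the densities, or on the second moments, makes it wild.

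**Remark 4.6.** Convexity was used only in (b)⇒(c). The proof of the equivalences and of (4) therefore works for any $\mathcal P$ containing a convex subfamily $\mathcal Q$, provided $\kappa$ is computed from $\mathcal Q$ while $\mu$ in the definition of $M_\alpha$ still ranges over $\mathcal P$. If $\mathcal Q$ is a total variation ball, then for small $\alpha$ only the empty set is $\alpha$-small. This gives the result of [10] mentioned in the Introduction.

## V. Without convexity, no Borel criterion is possible

### A. Finite VC dimension and boosting

The argument for total variation balls goes through finiteness of the VC dimension. The exact reach of that argument is easy to determine.

**Observation 5.1.** *For an arbitrary $\mathcal P$, a learnable class of infinite VC dimension exists if and only if there are finite sets $F_k$ with $|F_k|\to\infty$ and $\sup_k\sup_{\mu\in\mathcal P}M_\mu(F_k,n)\to0$.*

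*Proof.* Given such sets, memorizing learns the class of all subsets of the individual $F_k$. Conversely, if a learnable class $\mathscr C$ shatters $F_k$, then $M_\mu(F_k,n)\le2R^*(\mathscr C,n)$ by Lemma 2.5, and Lemma 2.6(1) applies. ∎

Polynomial learnability itself is forced exactly when finitely many levels of accuracy control all the others, as happens in Schapire's boosting theorem [14].

**Theorem 5.2.** *For an arbitrary $\mathcal P$ the following are equivalent.*

- *(a) Every learnable class is polynomially learnable.*
- *(b) For every sequence $(h_j)$ of positive integers there is $k$ such that every learnable class with $R(\mathscr C,h_j)\le1/j$ for $j=1,\dots,k$ satisfies $R(\mathscr C,n)\le kn^{-1/k}$ for all $n$.*

*Proof.* For (b)⇒(a), choose $(h_j)$ from the curve of the given class.

Suppose that (b) fails for $(h_j)$. By Lemma 2.6(1), there are $g_j$ such that $R(\mathscr C,h_{2j})\le1/(2j)$ implies $R^*(\mathscr C,g_j)\le1/j$. Define $\mathfrak L_k$ and $\rho_k$ from this $g$, as in Section III.

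Let $\mathcal I$ consist of the sets $B$ with $\rho_k(B,n)=O(n^{-\gamma})$ for some $k$ and some $\gamma>0$. This is an ideal containing the singletons. It does not contain $\Omega$: if $\rho_k(\Omega,n)\le Kn^{-\gamma}$, then any integer exceeding $2k$, $K$ and $1/\gamma$ would satisfy (b). Take the sets $U_t$ of Lemma 3.2(2), and put $t_1=1$.

Given $t_k$, the fact that $U_{t_k}\notin\mathcal I$ provides $n_k\ge k$ and $\mathscr C_k\in\mathfrak L_k$ with $R(\mathscr C_k\cap U_{t_k},2n_k)>2n_k^{-1/k}$. By Lemma 2.6(3) there is $t_{k+1}\in(0,t_k)$ with
$$R\big(\mathscr C_k\cap(U_{t_k}\setminus U_{t_{k+1}}),\,n_k\big)\ge n_k^{-1/k}.$$
The union of these classes is learnable by Lemma 3.2(1), but not polynomially learnable. ∎

### B. Trees of distributions

Unlike (1), condition (b) quantifies over infinite sequences. This cannot be avoided.

Let $\Omega$ be countably infinite, and let $\Delta$ be the space of probability measures on it with the total variation metric. Countable families are coded by points of the Polish space $\Delta^{\mathbb N}$. For the convex hull of such a family, (1) needs checking only for finite sets and rational mixtures, so it is a Borel condition.

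**Theorem 5.3.** *There is no Borel, or even analytic, subset of $\Delta^{\mathbb N}$ that contains every family under which all learnable classes have $R(\mathscr C,n)=O(1/n)$ and contains no wild family.*

*Proof.* Split $\Omega$ into infinite blocks $\Omega_s$, indexed by the finite sequences $s=(s_1,\dots,s_l)$ of positive integers, $l\ge0$. Let $\mathcal P_s$ consist of the finitely supported probability measures on $\Omega_s$ with rational weights that satisfy the following requirement:

> for each $m\le l$, some set of at most $s_1+\dots+s_m$ points has mass at least $1-2^{-m}$.

For a non-empty tree $T$ of finite sequences, put $\mathcal P_T=\bigcup_{s\in T}\mathcal P_s$. Enumerate $\bigcup_s\mathcal P_s$, and replace every entry outside $\mathcal P_T$ by a fixed member of $\mathcal P_\emptyset$. This codes $\mathcal P_T$ continuously in $T$.

The set of trees without an infinite branch is not analytic [9]. It therefore suffices to prove that $\mathcal P_T$ is wild if $T$ has an infinite branch, and forces the rate $1/n$ if it has none.

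We use the same test measures in both directions. For a set $F$ of $2n$ points, a point $x\in F$ and $j\ge1$, put
$$\mu_{F,j}=(1-2^{-j})\delta_x+2^{-j}\,\mathrm{Unif}(F).$$
Applying Lemma 2.5 to the points of $F\setminus\{x\}$ gives
$$R(\mathscr C,n)\ge2^{-j-3}\quad\text{whenever }\mathscr C\text{ shatters }F\text{ and }\mu_{F,j}\in\mathcal P_T. \tag{5}$$

*Suppose $T$ has a branch $b$.* Given $(n_l)$, choose $F_l\subseteq\Omega_{(b_1,\dots,b_l)}$ of size $2n_l$, and let $\mathscr C$ consist of all subsets of the individual $F_l$. Fix $j$. On a target contained in $F_l$, memorizing has error at most $2^{-j}+(b_1+\dots+b_j)/n$ if $l\ge j$, and at most $2n_l/n$ if $l<j$. Hence $\mathscr C$ is learnable.

The measure $\mu_{F_l,l}$ belongs to $\mathcal P_{(b_1,\dots,b_l)}$, because its heavy atom meets all $l$ requirements. By (5), $R(\mathscr C,n_l)\ge2^{-l-3}$. Observation 2.1 shows that $\mathcal P_T$ is wild.

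*Suppose $T$ has no infinite branch,* and let $\mathscr C$ be learnable. We claim that the VC dimensions of the classes $\mathscr C\cap\Omega_s$, $s\in T$, have a common finite bound $d$. Since one sample point reveals the block carrying the measure, Theorem 2.3 then gives $R(\mathscr C,n)\le d/(n+1)$.

If the claim fails, there are $s^{(i)}\in T$ such that $\mathscr C$ shatters $i$ points of $\Omega_{s^{(i)}}$. Pad each $s^{(i)}$ with the symbol $\infty$, and pass to a subsequence converging in the compact space $(\mathbb N\cup\{\infty\})^{\mathbb N}$. Some coordinate $j$ of the limit is infinite, since otherwise the limit would be a branch of $T$.

Given $n$, take a term $s=s^{(i)}$ of this subsequence with $i\ge2n$ and padded coordinate $s_j\ge2n$. Choose a shattered set $F\subseteq\Omega_s$ of size $2n$. Then $\mu_{F,j}\in\mathcal P_s$: the heavy atom meets the requirements with $m<j$, and $F$ itself meets any with $m\ge j$. By (5), $R(\mathscr C,n)\ge2^{-j-3}$ for every $n$, contradicting learnability. ∎

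## VI. Conclusion

The sample complexity alternative holds for every family of input distributions, once the common rate is allowed to depend on the family. For convex families, Vidyasagar's question has the explicit answer (1). In general the answer is Theorem 5.2, and Theorem 5.3 shows that no Borel condition can replace it.

Our results concern universally separable classes and rules free to output hypotheses outside the class. Two questions remain.

*Problem 1.* Does Theorem 3.1 hold for proper learning? Our proof relies on cutting hypotheses along subsets of the domain.

*Problem 2.* Does bounded entropy imply learnability under every tame family? Theorem 4.1 gives a positive answer for convex families, while for general families the implication fails [4].
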